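# How compact can a neural network for training support vector machines be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analog network of Yang, He and Hu trains a support vector machine (SVM) on $N$ samples with $N+1$ state variables. This letter proves lower bounds of the same order. They concern autonomous networks that are continuous in the data, locally Lipschitz in the state and exact at every equilibrium. The networks must also either converge globally to a bounded set of equilibria or keep their state in a fixed box. First, $N-2$ state variables are necessary if a dual solution is read out continuously. Second, the same bound holds if the vector field is affine in the kernel matrix and the state determines just the bias. Third, suppose that the samples act through a sum of nonlinear cells, one per sample, given by tame (o-minimal) functions. If the nodes determine the weight vector, then at least $(N-1)/2$ nodes are necessary, memoryless summing nodes included. This holds even for points on a line, where the weight is a single number, and it is optimal up to a factor tending to two.

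*Keywords:* Neural network; Support vector machine; Analog circuits; Lower bound; O-minimal geometry

## 1. Introduction

Since the work of Tank and Hopfield [1], optimization circuits have been judged by two criteria: they should reach the right answer from any initial state, and they should be small. Several such circuits train support vector machines (SVMs) [2–5]. Yang, He and Hu [5] sought one that remains valid for singular kernel matrices and has a very simple realization. Like its predecessors, their network spends one neuron on each of the $N$ samples.

A linear classifier in $\mathbb R^M$, however, has only $M+1$ coefficients. The neurons store Lagrange multipliers, which the user may never need. Can some other choice of states, wiring and nonlinear elements give a globally convergent circuit with far fewer than $N$ nodes?

The closest lower bounds known to us concern other models. Ryu [6] and Malitsky and Tam [7] determined the memory of splitting methods that use linear operations and one resolvent evaluation per operator. Wagstaff et al. [8] showed that one feedforward stage of continuous sum pooling needs $n$ sums to compute the maximum of $n$ numbers; see [9] for recent bounds on feedforward pooling. Neither model allows general nonlinear feedback. Bartunov et al. [10] studied pooling through an equilibrium and obtained upper bounds, including one-dimensional nonsmooth representations of the median and the maximum. Dimension bounds for equilibrium mechanisms also have a history in economics [11], where each agent checks its own equilibrium condition. In a circuit only the total current at a node has to vanish, so the contributions of different samples can cancel.

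In this letter we show that the answer is negative for continuous, bounded and exact networks, as defined in Section 2.3, in each of three settings:

- a dual solution is read out continuously, and the architecture is arbitrary (Theorem 1);
- the state determines the bias, and the vector field is affine in the kernel matrix (Theorem 2);
- the nodes determine the classifier, and the data enter through a sum of tame nonlinear cells, each seeing all nodes and one sample or one row of the kernel matrix (Theorem 3).

In the first two settings the network of [5] is within three state variables of optimal. The third is the main result. It shows that a linear number of nodes is needed even when no multiplier is requested and the cells are arbitrarily complicated.

## 2. Architecture of the models

### 2.1. Preliminaries

Let $N=n+1\ge2$, and let the samples $\xi_0,\dots,\xi_n\in\mathbb R^M$ have labels $y_i=\pm1$. Put $q_{ij}=y_iy_j\xi_i^T\xi_j$ and $e=(1,\dots,1)^T$. For a fixed $h>0$, the dual SVM problem is

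$$\min\ \tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{s.t.}\quad y^T\alpha=0,\quad 0\le\alpha_i\le h. \tag{1}$$

The classifier has weight vector $w=\sum_i y_i\alpha_i\xi_i$ and bias $\mu$. A pair $(\alpha,\mu)$ with $\alpha$ feasible is a KKT point if $\alpha_i=0$ whenever $y_i(w^T\xi_i+\mu)>1$, and $\alpha_i=h$ whenever this quantity is less than $1$.

Each lower bound will require correctness on only one of two small families of data sets, indexed by $x\in[0,1]^n$. In both, $y_0=-1$ and $y_1=\dots=y_n=1$. A feasible point then has $\alpha_i=\alpha_0a_i$ for $i\ge1$, with $a$ in the unit simplex. Its objective value is

$$-2\alpha_0+\tfrac12\alpha_0^2\Big\|\sum_{i=1}^n a_i\xi_i-\xi_0\Big\|^2 .$$

Let $\Delta$ be the minimum of the squared norm over the simplex. If $\Delta>2/h$, the solutions consist of $\alpha_0=2/\Delta$ and any minimizing $a$, and the bias satisfies $w^T\xi_0+\mu=-1$. Fix $L>\max\{1,2/h\}$ and write $\min x=\min_i x_i$.

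**Family I.** Take points on a line, $\xi_0=0$ and $\xi_i=L+x_i$. Then

$$w=\frac{2}{L+\min x},\qquad a_i=0\ \text{ whenever }x_i>\min x. \tag{2}$$

**Family II.** Take mutually orthogonal samples with $Q=\operatorname{diag}(L,x_1,\dots,x_n)$. Then $\Delta=L+\min_a\sum_i x_ia_i^2$ and $\mu=2L/\Delta-1$. Hence

$$\mu=1\iff\min x=0. \tag{3}$$

### 2.2. Existing models

Let $P$ be the projection onto $[0,h]$. With unit time constant, the network of [5] is

$$\dot s_i=1-\sum_j(q_{ij}+y_iy_j)\alpha_j-y_i\mu+d_i(\alpha_i-s_i),\qquad \dot\mu=y^T\alpha, \tag{4}$$

where $\alpha_i=P(s_i)$. The choice $d_i=1$ gives the model of [4], and $d_i=2+\sum_j|q_{ij}+y_iy_j|$ gives the compact circuit of [5]. The models of [2,3] also have $N+1$ states.

By [5, Lemma 1 and Theorem 1], for any $d_i>0$ every trajectory of (4) converges to an equilibrium, and $(\alpha,\mu)$ is a KKT point at every equilibrium. There $s_i=\alpha_i-(Q\alpha-e+y\mu)_i/d_i$. For either choice of $d_i$, the equilibria are therefore uniformly bounded on both families.

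### 2.3. A general model

A network has state variables $s\in\mathbb R^m$ and possibly some memoryless nodes $u_1,u_2,\dots$. On one of the two families, its equations take the form

$$\dot s=G(s,u,x),\qquad u_l=H_l(s,u_1,\dots,u_{l-1},x). \tag{5}$$

Let $z=(s,u)\in\mathbb R^k$ be the vector of all *nodes*. Eliminating $u$ gives an equation $\dot s=f(s,x)$. The equilibria are the zeros of $F=(G,H-u)$.

The network is *admissible* if it has the following two properties.

**(A1)** $G$ and $H$ are continuous, and $f$ is locally Lipschitz in $s$.

**(A2)** One of the following holds:

- (a) every trajectory converges to an equilibrium, and the equilibria for all $x$ lie in one bounded set;
- (b) a compact box independent of $x$ is forward invariant, and only states in this box are considered.

A readout is *exact* if it is correct at every equilibrium. This is necessary if the network is to give the right answer from every initial state.

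The network is *additive* if

$$F(z,x)=g_0(z)+\sum_{i=1}^n g_i(z,x_i) \tag{6}$$

with continuous maps $g_i$ into $\mathbb R^k$. This is Kirchhoff's current law for cells that may read and drive every node, but hold one sample each. On Family II, (6) also holds if each cell holds an entry or a whole row of $Q$, as in (4).

An additive network is *tame* if all $g_i$ are definable in one o-minimal expansion of the real field [12]. This permits any continuous function built in finitely many steps from arithmetic operations, roots, $\max$, $\min$, $\exp$, $\log$ and analytic functions restricted to compact boxes [13]. Saturations, sigmoids and multipliers are all included.

**Remark 1.** Computation inside a cell is not counted in $k$, and neither is any data-independent function of the nodes. Different samples may have different cells.

## 3. Size analysis

For an admissible network, let $E$ be the set of pairs $(z,x)$ such that $z$ is an equilibrium for $x$ and $\min x=0$. It is compact. Since $u$ is a continuous function of $(s,x)$, we also regard $E$ as a set of pairs $(s,x)$.

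All three bounds rest on a variant of the covering lemmas of Lebesgue and of Knaster, Kuratowski and Mazurkiewicz.

**Lemma 1.** *Let the network be admissible, and let $a:E\to\mathbb R^n$ be continuous. Suppose that $\sum_i a_i=1$, and that $a_i<1/n$ wherever $x_i=1$. Then $a=(1/n,\dots,1/n)$ at some point of $E$.*

**Proof.** Extend $a$ continuously to $\mathbb R^m\times[0,1]^n$, and put

$$c=\min_j(x_j+a_j),\qquad \Psi_i(s,x)=\min\{1,\ x_i+a_i-c\}.$$

Then $\Psi\in[0,1]^n$ and $\min\Psi=0$. We first solve

$$f(s,x)=0,\qquad x=\Psi(s,x). \tag{7}$$

In case (A2b), let $\Pi$ be the projection onto the box. By Brouwer's theorem, $(s,x)\mapsto(\Pi(s+f),\Psi)$ has a fixed point. There $f$ lies in the normal cone of the box. By invariance it also lies in the tangent cone, so $f=0$.

In case (A2a) we use a classical degree argument (cf. [14]). Let the open ball $B_R$ contain the equilibria for all $x$, and let $\Phi_t$ be the flow for $x=0$. Every trajectory from $\overline B_R$ is in $B_R$ at some time $t\ge1$. By compactness, these times can be taken below a common $T_0$. Thus the trajectories from $\overline B_R$ stay in the compact set $\bigcup_{0\le t\le T_0}\Phi_t(\overline B_R)$, which lies in some ball $B_{R'}$.

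By compactness again, all trajectories from $\overline B_{R'}$ meet $B_R$ before a common time $T$. Hence $\Phi_T(\overline B_{R'})\subset B_{R'}$, and $I-\Phi_T$ has degree one on $B_{R'}$. A convergent periodic trajectory is an equilibrium, so $(I-\Phi_t)/t$ has no zero on the boundary for $0<t\le T$. Letting $t\to0$ shows that $-f(\cdot,0)$ has degree one.

Let $\bar x$ be the projection of $x$ onto $[0,1]^n$. The homotopy

$$(s,x)\mapsto\big(-f(s,t\bar x),\ x-t\Psi(s,\bar x)\big),\qquad 0\le t\le1,$$

has no zero on the boundary of $B_{R'}\times(-1,2)^n$, and it has degree one at $t=0$. So (7) has a solution in this case too.

A solution of (7) belongs to $E$. It satisfies $a_i=c$ if $x_i<1$, and $a_i\ge c$ if $x_i=1$. If some $x_i$ were $1$, then $c<1/n$, and all components of $a$ would be less than $1/n$. This is impossible, so all of them equal $c=1/n$. □

**Theorem 1.** *Suppose that an admissible network on Family I has an exact readout of a solution $\alpha$ of (1), continuous in $(s,x)$. Then $m\ge N-2$.*

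**Proof.** Define $a=(\alpha_1,\dots,\alpha_n)/\alpha_0$ on $E$. By (2), $a_i=0$ wherever $x_i>0$. Let $Z$ be the compact set of equilibrium states for $x=0$.

Suppose that $m<n-1$. Choose a polynomial map $\hat a$ from $\mathbb R^m$ to the hyperplane $\sum_i a_i=1$ with $\|\hat a-a(\cdot,0)\|_\infty<1/(4n)$ on $Z$. Its image has measure zero in the hyperplane. After a small translation, it misses $(1/n,\dots,1/n)$ and the error is at most $1/(2n)$.

Extend $\hat a-a(\cdot,0)$ from $Z$ to a continuous map $\eta$ on $\mathbb R^m$ with values in the convex set $\{\sum_i\eta_i=0,\ \|\eta\|_\infty\le1/(2n)\}$. The $i$th component of $a+\eta$ is less than $1/n$ wherever $x_i>0$. Lemma 1 therefore applies to $a+\eta$, and the point it gives must have $x=0$. But there $a+\eta=\hat a$, a contradiction. □

**Theorem 2.** *Suppose that an admissible network on Family II has an exact readout of the bias as a function of $s$, and that $f(s,x)$ is affine in $x$ for each $s$. Then $m\ge N-2$.*

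The affinity assumption holds whenever $f$ is affine in $Q$, whatever the activation functions. It also holds for the compact circuit (4), since $d_i=2+N+x_i$ for $i\ge1$ on this family.

**Proof.** Let $Z$ be the projection of $E$ to $\mathbb R^m$. For $s\in Z$, the set $\{x:f(s,x)=0\}$ is convex, and by (3) it lies in $\{\min x=0\}$. Some coordinate vanishes on the whole set, since otherwise an average of $n$ of its points would have all coordinates positive. Thus the relatively open sets

$$U_i=\{s\in Z:\text{ no }(s,x)\in E\text{ has }x_i=1\}$$

cover $Z$. A compact subset of $\mathbb R^m$ has covering dimension at most $m$ [15]. So the $U_i$ can be shrunk to an open cover in which no point lies in more than $m+1$ sets. Lemma 1, applied to a subordinate partition of unity, gives a point in all $n$ sets. Hence $n\le m+1$. □

With nonlinear cells and no dual readout, we have neither multipliers nor convexity to work with. From now on the network is admissible, additive and tame, and we assume only that

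$$(z,x)\in E,\quad x'\in[0,1]^n,\quad F(z,x')=0\quad\Longrightarrow\quad\min x'=0. \tag{8}$$

We will label each point of $E$ by a sample whose current cannot be cancelled, in a sense defined next. Lemma 1 will force a nested chain of perturbations carrying all $n$ labels. Along this chain, every change of label will increase an integer that is smaller than $2k$.

At a point $p=(z,x)$ we use the following terms.

- An index $i$ is *smooth* if $0<x_i<1$ and $g_i(z,\cdot)$ is $C^1$ near $x_i$. Its derivative at $x_i$ is denoted by $v_i(p)$. For a set $V$ of smooth indices, $W_V(p)$ is the span of the $v_i(p)$, $i\in V$.
- An index $i$ is *confined* to a subspace $W$ if $g_i(z,t)-g_i(z,x_i)\in W$ for all $t\in[0,1]$ near $x_i$.
- A set $V$ of smooth indices is *full* if each of its members is confined to $W_V(p)$. The empty set is full, and so is any union of full sets.
- An index $i$ is *essential* if $x_i=0$ and $i$ is not confined to $W_V(p)$ for any full set $V$.

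All these conditions are definable.

**Lemma 2.** *Under (8), every point of $E$ has an essential index.*

**Proof.** Let $V$ be the largest full set at $p=(z,x)$. Near $x_V$, the map

$$t_V\mapsto\sum_{i\in V}\big(g_i(z,t_i)-g_i(z,x_i)\big)$$

is a $C^1$ map into $W_V(p)$ with surjective derivative. It therefore takes every sufficiently small value in $W_V(p)$, with all $t_i\in(0,1)$.

Suppose that no index is essential, and raise all zero coordinates of $x$ to a small $\delta>0$. By (6), $F$ changes by a small vector in $W_V(p)$. This change can be cancelled by moving the coordinates in $V$. We obtain $F(z,x')=0$ with $\min x'>0$, contrary to (8). □

Nested perturbations are most easily handled with infinitesimals. Let $\mathbb R^*$ be a sufficiently saturated elementary extension of our o-minimal structure. Definable sets and functions extend to $\mathbb R^*$, and first-order statements such as Lemma 2 remain true there. "Definable" always allows real parameters. For a finite tuple $q$ in $\mathbb R^*$, let $\operatorname{dcl}(q)$ be the set of values of definable functions at $q$. We use the following standard facts [12,16].

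**(O1)** $\operatorname{dcl}(q)$ is an elementary substructure, and $\operatorname{dcl}$ is the closure operator of a matroid. The rank $\operatorname{rk}q$ is the least dimension of a definable set containing $q$. If the entries of $t$ are independent over $q$, then every set definable over $q$ that contains $t$ contains a neighborhood of $t$.

**(O2)** A subset of $[0,1]$ definable over $q$ is a finite union of points and intervals, with endpoints in $\operatorname{dcl}(q)$. A scalar function on $[0,1]$ definable over $q$ is $C^1$ with monotone derivative between finitely many breakpoints in $\operatorname{dcl}(q)$. The domain of any definable function splits into finitely many definable sets on which it is continuous.

**(O3)** For a nonempty definable set $Y$, $\dim(\overline Y\setminus Y)<\dim Y$.

Fix a point $p$ of $E$ over $\mathbb R^*$ and put $K=\operatorname{dcl}(p)$. For a tuple $q$ in $K$, write $\tilde q\approx q$ if $\|\tilde q-q\|$ is smaller than every positive element of $K$. Continuous definable maps preserve this relation. Write $\tilde q\equiv q$ if the two tuples lie in the same definable sets. Then

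$$\tilde q\approx q\ \Longrightarrow\ \operatorname{rk}\tilde q\ge\operatorname{rk}q,\quad\text{with equality only if }\tilde q\equiv q. \tag{9}$$

Indeed, take a definable set $Y\ni\tilde q$ of dimension $\operatorname{rk}\tilde q$. Then $q\in\overline Y$, which gives the inequality. If the ranks agree, (O3) forces $q\in Y$. The same reasoning applies to $Y\cap Y_1$ for every definable $Y_1\ni\tilde q$, so $\tilde q\equiv q$.

Call a set $B$ of indices *free* at $p=(z,x)$ if the entries of $x_B$ are independent over $z$. Its members are smooth by (O2). Let $r(p)$ be the largest size of a free set whose vectors $v_i(p)$ are linearly independent, and define

$$\varphi(p)=\operatorname{rk}z+r(p).$$

If $r(p)=k$, such a set would be full and span the whole space, contradicting Lemma 2. Therefore

$$0\le\varphi(p)\le2k-1. \tag{10}$$

**Lemma 3.** *Let $p=(z,x)$ and $\tilde p=(\tilde z,\tilde x)$ be points of $E$ over $\mathbb R^*$ with $\tilde p\approx p$. Then $\varphi(\tilde p)\ge\varphi(p)$. If equality holds, the two points have the same essential indices.*

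**Proof.** *Step 1: the inequality.* Let $B$ be a free set at $p$ of size $r(p)$ with linearly independent vectors. Let $T$ consist of those $i\in B$ for which some component of $g_i(\tilde z,\cdot)$ has a breakpoint $c_i\approx x_i$. Recall that $c_i\in\operatorname{dcl}(\tilde z)$.

Take $i\in B\setminus T$. Each component of $g_i(\tilde z,\cdot)$ has a monotone derivative on an interval about $x_i$ whose radius is a positive element of $K$. For small positive $\delta\in K$, each component of $v_i(\tilde p)$ thus lies between the difference quotients over $[x_i-2\delta,x_i-\delta]$ and $[x_i+\delta,x_i+2\delta]$. By continuity of $g_i$, these quotients are infinitely close to those of $g_i(z,\cdot)$. The latter tend to $v_i(p)$ as $\delta\to0$ in $K$. Hence $v_i(\tilde p)\approx v_i(p)$.

A nonzero minor in $K$ stays nonzero under such a perturbation. So the vectors $v_i(\tilde p)$, $i\in B\setminus T$, are linearly independent. Taking a maximal subset of $B\setminus T$ that is free at $\tilde p$, and then using (9), gives

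$$\varphi(\tilde p)\ge\operatorname{rk}(\tilde z,\tilde x_{B\setminus T})=\operatorname{rk}(\tilde z,c_T,\tilde x_{B\setminus T})\ge\operatorname{rk}(z,x_T,x_{B\setminus T})=\varphi(p).$$

Assume from now on that $\varphi(\tilde p)=\varphi(p)$. Then (9) gives $\tilde z\equiv z$. Consequently $\operatorname{rk}\tilde z=\operatorname{rk}z$ and $r(\tilde p)=|B|$.

*Step 2: a part common to the two points.* Extend $B$ to a maximal free set $\hat B$ at $p$. Put $q=(z,x_{\hat B})$ and $\tilde q=(\tilde z,\tilde x_{\hat B})$. Since $\operatorname{rk}\tilde q\le\operatorname{rk}z+|\hat B|=\operatorname{rk}q$, we have $\tilde q\equiv q$. In particular, $B$ is free at $\tilde p$ with linearly independent vectors. Also, the largest full subset $V$ of $B$ is the same at both points.

Let $A=\{i:\tilde x_i\in\operatorname{dcl}(\tilde q)\}$, which contains $\hat B$. Both $(z,x_A)$ and $(\tilde z,\tilde x_A)$ have rank $\operatorname{rk}q$. By (9),

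$$(\tilde z,\tilde x_A)\equiv(z,x_A). \tag{11}$$

*Step 3: the remaining indices at $\tilde p$.* Let $j\notin A$. Then $B\cup\{j\}$ is free at $\tilde p$, and in particular $\tilde x_j\neq0$. Since $r(\tilde p)=|B|$, the vector $v_j(\tilde p)$ is a linear combination of the $v_i(\tilde p)$, $i\in B$. Let $C$ consist of $j$ and the indices with nonzero coefficients. The vectors indexed by $C$ form a minimal dependent family.

Since $C$ is free, (O1) shows that smoothness and minimal dependence persist when $\tilde x_C$ varies in a neighborhood, with $\tilde z$ fixed. Vary a single coordinate $i\in C$. Its derivative vector must stay in the span of the others, which is $W_C(\tilde p)$. By the mean value theorem, every $i\in C$ is confined to $W_C(\tilde p)=W_{C\setminus\{j\}}(\tilde p)$. Thus $C\setminus\{j\}$ is a full subset of $B$, and $j$ is confined to $W_V(\tilde p)$.

*Step 4: the remaining indices at $p$.* Consider the points of $(0,1)$ near which $g_j(\tilde z,\cdot)$ is constant modulo $W_V(\tilde p)$. They form an open set definable over $\tilde q$. By (O2), its component containing $\tilde x_j$ has endpoints $\lambda_1(\tilde q)<\lambda_2(\tilde q)$, for definable functions $\lambda_1,\lambda_2$.

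The map $g_j(\tilde z,\cdot)$ is constant modulo $W_V(\tilde p)$ on the closure of this component. This is a definable property of $\tilde q$. As $q\equiv\tilde q$, the map $g_j(z,\cdot)$ is constant modulo $W_V(p)$ on the nondegenerate interval $[\lambda_1(q),\lambda_2(q)]\subset[0,1]$.

By (O2), $\lambda_1$ and $\lambda_2$ are continuous on a definable set containing $q$, and hence containing $\tilde q$. Thus $\lambda_l(\tilde q)\approx\lambda_l(q)$. Since $\tilde x_j\approx x_j$, it follows that

$$\lambda_1(q)\le x_j\le\lambda_2(q).$$

Therefore, if $j$ is smooth at $p$, then $v_j(p)\in W_V(p)$. If $x_j=0$, then $j$ is confined to $W_V(p)$ and is not essential.

*Step 5: conclusion.* At either point, we have shown that no index outside $A$ is essential, and that every smooth index outside $A$ has its vector in $W_V$. Hence, if $U$ is full, then $(U\cap A)\cup V$ is a full subset of $A$ with span $W_U+W_V$. So the essential indices lie in $A$, and they can be recognized by testing only full subsets of $A$. This test is a definable condition on $(z,x_A)$. By (11), it has the same outcome at both points. □

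**Theorem 3.** *Let a network with $k$ nodes be admissible, additive and tame. Suppose that some function of the nodes is an exact readout of the weight $w$ on Family I, or of the bias $\mu$ on Family II. Then*

$$k\ge\frac{N-1}{2}.$$

*No regularity of the readout and no uniqueness of equilibria is required.*

**Proof.** Property (8) follows from (2) or (3). Label each point of $E$ by its least essential index. The label classes are definable, and $x_i=0$ wherever the label is $i$.

By the triangulation theorem [12, Ch. 8], there is a definable homeomorphism $\chi$ from a finite simplicial complex onto $E$ such that the label is constant on each open simplex. Subdivide until every coordinate $x_i$ varies by less than $1$ on each closed simplex.

Now pass to the barycentric subdivision. Let $a_i$ be the sum of the barycentric coordinates belonging to vertices with label $i$. If $a_i>0$ at a point, that point shares a closed simplex with a vertex where $x_i=0$, so it has $x_i<1$. Lemma 1 thus gives a point where all $a_i$ are positive. Its simplex has vertices with all $n$ labels.

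Consequently, before the barycentric subdivision there are simplices $\sigma_1\subset\dots\subset\sigma_n$, each a face of the next, whose interiors have distinct labels. Let $b_j$ be the barycenter of $\sigma_j$. Choose $\varepsilon_2,\dots,\varepsilon_n>0$ in $\mathbb R^*$ so that $\varepsilon_j$ is smaller than every positive element of $\operatorname{dcl}(\varepsilon_2,\dots,\varepsilon_{j-1})$. For $j=2$ this closure is $\mathbb R$. Put

$$p_j=\chi\Big(b_1+\sum_{l=2}^j\varepsilon_l(b_l-b_1)\Big),\qquad j=1,\dots,n.$$

The argument of $\chi$ lies in the relative interior of $\sigma_j$, so the $p_j$ have distinct labels. By continuity of $\chi$, we have $p_j\approx p_{j-1}$ relative to $\operatorname{dcl}(p_{j-1})$. Lemma 3 and (10) now give

$$0\le\varphi(p_1)<\varphi(p_2)<\dots<\varphi(p_n)\le2k-1.$$

Hence $n\le2k$. □

**Remark 2.** The proof uses the SVM only through (8). Thus an admissible, additive and tame network needs $n/2$ nodes even to solve exactly the one-variable linear program $\max\{w: w\le x_i,\ i=1,\dots,n\}$. The same bound holds for every class of linear or quadratic programs that contains these instances.

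## 4. Examples

The first example shows that Theorem 3 has the right order. The others show what happens when an assumption is dropped.

**Example 1.** In (4), take $d_i=1$ and introduce $M$ memoryless nodes $w=\sum_jy_jP(s_j)\xi_j$. Then $\sum_jq_{ij}\alpha_j=y_i\xi_i^Tw$, so each term involves at most one sample. This is a tame additive network with $N+M+1$ nodes which trains every linear SVM of these dimensions. For points on a line, the least number of nodes in the setting of Theorem 3 therefore lies between $(N-1)/2$ and $N+2$.

**Example 2.** The coefficients $d_i>0$ keep the state of (4) bounded. Without them, the $N$ neurons can be replaced by a few integrators, as in dual averaging [17]. Consider

$$\dot\theta=1,\qquad\dot v=w,\qquad\dot\nu=\mu+y^T\alpha,\qquad\dot\mu=y^T\alpha,$$

where $s_i=\theta-y_i(\xi_i^Tv+\nu)$, $\alpha_i=P(s_i)$ and $w=\sum_iy_i\alpha_i\xi_i$. Each $s_i$ is now computed inside a cell. The network is Lipschitz, additive and tame. It has $M+3$ states and $2M+3$ nodes for every $N$.

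The $s_i$ obey (4) with $d_i=0$. For a KKT point $(\alpha^*,\mu^*)$ with weight vector $w^*$, the Lyapunov function of [4,5] can be written as

$$\mathcal V=\sum_i\int_{\alpha_i^*}^{s_i}\big(P(t)-\alpha_i^*\big)\,dt+\tfrac12(\mu-\mu^*)^2 .$$

All its terms are nonnegative, and

$$\dot{\mathcal V}=-\|w-w^*\|^2-(y^T\alpha)^2-(\alpha-\alpha^*)^T(Q\alpha^*-e+y\mu^*).$$

The last inner product is nonnegative by the KKT conditions. Hence $\mu$ and $\dot s$ are bounded. The functions $w-w^*$ and $y^T\alpha$ are then Lipschitz in time and square integrable, so they tend to zero.

It follows that $v/t\to w^*$. If $\nu/t\to b$ along a sequence of times, then $s_i/t\to1-y_i(\xi_i^Tw^*+b)$ along that sequence. So every limit point of the bounded curve $(\alpha,\nu/t)$ is a KKT point. The network trains the SVM from every initial state, but its state grows without bound and (A2) fails.

**Example 3.** Three other assumptions of Theorem 3 are also needed.

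1. *Continuity.* The subgradient flow of $\frac12\|w\|^2+h\sum_i\max\{0,1-y_i(w^T\xi_i+\mu)\}$ has $M+1$ nodes and converges to a minimizer [18]. Its cells are discontinuous.
2. *Exactness at every equilibrium.* The equation $\dot s=-\sum_i\max\{0,s-x_i\}$ leaves $[0,1]$ invariant. From $s(0)=1$ it converges to $\min x$, which determines $w$ on Family I. However, every $s<\min x$ is a false equilibrium.
3. *Additivity.* The equation $\dot s=\min x-s$ solves Family I with one node, by using an element that compares all samples at once.

## 5. Concluding remarks

For admissible networks with an exact readout, this letter has established three lower bounds that are linear in the number of samples. At least $N-2$ state variables are needed if a dual solution is read out continuously, or if the vector field is affine in the kernel matrix and the state determines the bias. Among tame additive networks, about $N/2$ nodes are needed even to obtain the classifier alone. Within these classes, no choice of nonlinear elements can improve the order of the node count of the network in [5].

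Three questions remain open. We do not know whether the constant $1/2$ in Theorem 3 can be raised to $1$, or whether tameness can be dropped. Finally, the bounds concern exact solutions, and smoothing the hinge loss gives approximate ones with $M+1$ nodes. It would be useful to know the best tradeoff among size, gain, settling time and accuracy.

## References

[1] D.W. Tank, J.J. Hopfield, Simple neural optimization networks: an A/D converter, signal decision circuit, and a linear programming circuit, IEEE Trans. Circuits Syst. 33 (1986) 533–541.

[2] Y. Xia, J. Wang, A one-layer recurrent neural network for support vector machine learning, IEEE Trans. Syst. Man Cybern. B 34 (2004) 1261–1269.

[3] R. Perfetti, E. Ricci, Analog neural network for support vector machine learning, IEEE Trans. Neural Networks 17 (2006) 1085–1091.

[4] X. Gao, L. Liao, A new projection-based neural network for constrained variational inequalities, IEEE Trans. Neural Networks 20 (2009) 373–388.

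[5] Y. Yang, Q. He, X. Hu, A compact neural network for training support vector machines, Neurocomputing 86 (2012) 193–198.

[6] E.K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Math. Program. 182 (2020) 233–273.

[7] Y. Malitsky, M.K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, Math. Program. 201 (2023) 231–262.

[8] E. Wagstaff, F.B. Fuchs, M. Engelcke, M.A. Osborne, I. Posner, Universal approximation of functions on sets, J. Mach. Learn. Res. 23 (2022), arXiv:2107.01959.

[9] A. Syed, A. Nambiar, J.W. Siegel, Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling, arXiv:2605.08377, 2026.

[10] S. Bartunov, F.B. Fuchs, T.P. Lillicrap, Equilibrium aggregation: encoding sets via optimization, in: Proc. UAI, 2022, arXiv:2202.12795.

[11] K. Mount, S. Reiter, The informational size of message spaces, J. Econ. Theory 8 (1974) 161–192.

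[12] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[13] L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, Israel J. Math. 85 (1994) 19–56.

[14] M.A. Krasnosel'skii, P.P. Zabreiko, Geometrical Methods of Nonlinear Analysis, Springer, 1984.

[15] R. Engelking, Dimension Theory, North-Holland, 1978.

[16] A. Pillay, On groups and fields definable in o-minimal structures, J. Pure Appl. Algebra 53 (1988) 239–255.

[17] Y. Nesterov, Primal-dual subgradient methods for convex problems, Math. Program. 120 (2009) 221–259.

[18] R.E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975) 15–26.
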